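# Boosting by filtering via the rearrangement inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A boosting algorithm can draw its examples through a filter if it never gives an instance more than its initial weight. Watanabe proposed capping the weights of AdaBoost in this way, and showed that the total weight falls below $\epsilon$ within $1/(2\gamma^2\epsilon)$ steps when every weak hypothesis has advantage at least $\gamma$. We derive this theorem from the usual one-step estimate for AdaBoost and one application of the rearrangement inequality. The proof uses no potential function and no case analysis, and it allows the advantage to vary from step to step.

## 1 Introduction

When a dataset is too large to be reweighted as a whole, it is natural to boost by *filtering*: examples are drawn one at a time, and each is handed to the weak learner with a probability given by its current weight. The weights of **AdaBoost** [FS97] grow without bound, so they are poorly suited to this use. Watanabe [Wat99] therefore truncated them, obtaining the algorithm **AdaBoost:F**, later called MadaBoost [DW00].

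The main theorem of that paper [Wat99, Theorem 2] bounds the number of boosting steps by $1/(2\gamma^2\epsilon)$. The difficulty is that, after truncation, the total weight need not decrease at every step. Watanabe's proof groups the instances by their vote margin, introduces an auxiliary weight for negative margins, and computes the flow between neighboring groups. It requires all steps to have the same size.

Several related analyses have appeared since. Domingo and Watanabe [DW00] treat varying advantages, for a modified step size and under the assumption that the advantages do not increase. Naghibi and Pfister [NP14] use Bregman projections to remove that assumption for another variant, with the bound $O(1/(\gamma^2\epsilon^2))$. Kalai and Kanade [KK09] analyze an agnostic relative of the algorithm through a piecewise defined convex potential. The shortest comparable argument that we know is that of Bradley and Schapire [BS07] for **FilterBoost**, which has logistic weights and uses the logistic loss as its potential.

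Each of these proofs constructs an auxiliary quantity and bounds its change in one step. In this paper we show that no such quantity is needed. A truncated weight is a fraction,
$$\min(1,B)=\frac{B}{\max(1,B)},$$
whose denominator is a nondecreasing function of its numerator. Write down these fractions for one instance over the whole execution, and move every numerator cyclically one step back in time. By the rearrangement inequality, the sum does not decrease. Apart from one term, the new fractions are the results of *untruncated* AdaBoost updates, and the standard estimate applies to them.

That estimate is due to Freund and Schapire [FS97], and the rearrangement inequality is classical [HLP52, Theorem 368]. Both are proved below. The plan of summing over the history of one instance before averaging goes back to Impagliazzo [Imp95] (see also Servedio [Ser03]), who matches upward and downward moves of the margin. Our contribution is the cyclic shift, which we have not seen used for this purpose.

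Section 2 contains the whole proof. Section 3 is a short supplement showing that the logarithmic dependence on $1/\epsilon$ hoped for in [Wat99] does not hold.

### Basic Notations

We keep the notation of [Wat99] where possible. Let $D$ be a distribution on a domain $X$, and let $f_*\colon X\to\{0,1\}$ be the target. Expectation under $D$ is written $\mathrm{E}_D$. For a hypothesis $h$, let $\mathrm{cons}(h,x)$ be $1$ if $h(x)=f_*(x)$ and $-1$ otherwise. The *advantage* of $h$ is
$$\mathrm{adv}_D(h)\stackrel{\rm def}{=}\Pr_{x:D}\{h(x)=f_*(x)\}-\tfrac12=\tfrac12\,\mathrm{E}_D[\mathrm{cons}(h,x)].$$
We write $D(x)$ for the probability of $x$, or for its density if $X$ is continuous. The symbol $\log$ means $\log_2$.

## 2 Adaptive Boosting by Rearrangement

Figure 1 gives the weights and distributions of **AdaBoost:F**. A filter produces $D_t$ by drawing $x$ from $D$ and accepting it with probability $\min(1,B_{t-1}(x))$.

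> **Algorithm AdaBoost:F**
> **begin**
> &emsp; $B_0(x)\leftarrow1$ for all $x$; &ensp; $W_0\leftarrow1$;
> &emsp; **for** $t=1,2,\dots$ **do**
> &emsp;&emsp; $D_t(x)\leftarrow D(x)\min(1,B_{t-1}(x))/W_{t-1}$;
> &emsp;&emsp; obtain $h_t$ by running **WeakLearn** on $D_t$;
> &emsp;&emsp; choose $\gamma_t$ with $0\le\gamma_t\le\mathrm{adv}_{D_t}(h_t)$;
> &emsp;&emsp; $\beta_t\leftarrow\sqrt{(1-2\gamma_t)/(1+2\gamma_t)}$;
> &emsp;&emsp; $B_t(x)\leftarrow B_{t-1}(x)\,\beta_t^{\mathrm{cons}(h_t,x)}$;
> &emsp;&emsp; $W_t\leftarrow\mathrm{E}_D[\min(1,B_t)]$;
> **end.**

*Figure 1: The weights and distributions of the boosting algorithm.*

The combined hypothesis $f_t$ is the majority vote of $h_1,\dots,h_t$ in which $h_i$ has weight $\ln(1/\beta_i)$. If $f_t$ errs on $x$, then $B_t(x)\ge1$. Hence the error of $f_t$ is at most $W_t$, and the execution may stop once $W_t<\epsilon$.

We assume $\gamma_t<1/2$. Nothing is lost: if $\gamma_t=1/2$, then $h_t$ is correct with probability one under $D$, so $W_t=0$ and the execution is over.

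**Theorem 1.** For every $T\ge0$,
$$W_T+\sum_{t=1}^{T}2\gamma_t^2\,W_{t-1}\;\le\;1. \tag{1}$$
In particular, if $\gamma_t\ge\gamma>0$ at every step, then for any $\epsilon>0$ we have $W_t<\epsilon$ for some $t\le1/(2\gamma^2\epsilon)$.

**Remark.** Theorem 2 of [Wat99] is the case where all advantages are at least $\gamma$ and the algorithm takes $\gamma_t=\gamma$. We may also take $\gamma_t$ to be the actual advantage, or any lower estimate of it. This is the general case left open in footnote 3 of that paper.

We use the rearrangement inequality in the following form.

**Lemma 1.** Let $g$ be a positive nondecreasing function. Then no permutation of the numerators decreases the sum $a_0/g(a_0)+\cdots+a_T/g(a_T)$.

**Proof.** Start from any permuted sum. Let $a$ be the largest numerator, so that $d=g(a)$ is the largest denominator. If $a$ stands over $d'$ and $a'$ stands over $d$, exchange $a$ and $a'$. The sum changes by $(a-a')(1/d-1/d')\le0$. Set the term $a/d$ aside and repeat with the others. We reach the original sum without any increase. □

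**Proof of Theorem 1.** Fix an instance $x$, and put $M_t=\max(1,B_t)$, so that $\min(1,B_t)=B_t/M_t$. Shifting the numerators cyclically, we get from Lemma 1 that
$$\sum_{t=0}^{T}\frac{B_t}{M_t}\;\le\;\frac{B_0}{M_T}+\sum_{t=1}^{T}\frac{B_t}{M_{t-1}}. \tag{2}$$

Now take expectations under $D$. The left side becomes $W_0+\cdots+W_T$, and $B_0/M_T\le1$. For the other terms, write $c_t=\mathrm{cons}(h_t,x)$. Since $c_t=\pm1$, we have $\beta_t^{c_t}=(1-2\gamma_tc_t)/\sqrt{1-4\gamma_t^2}$. Also $\mathrm{E}_{D_t}[c_t]\ge2\gamma_t$. Hence, by the definition of $D_t$,
$$\mathrm{E}_D\!\left[\frac{B_t}{M_{t-1}}\right]=W_{t-1}\,\mathrm{E}_{D_t}[\beta_t^{c_t}]\;\le\;W_{t-1}\sqrt{1-4\gamma_t^2}\;\le\;W_{t-1}(1-2\gamma_t^2). \tag{3}$$
Thus $\sum_{t=0}^TW_t\le1+\sum_{t=1}^T(1-2\gamma_t^2)W_{t-1}$, which is (1).

Finally, let $T=\lfloor1/(2\gamma^2\epsilon)\rfloor$. If $W_0,\dots,W_T$ were all at least $\epsilon$, the left side of (1) would be at least $2\gamma^2\epsilon(T+1)>1$, a contradiction. □

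Let us compare this with the shortest proof that we can assemble from earlier ideas, which is to run the argument of [BS07] with the potential of [KK09]. One defines $\phi(z)=1-z$ for $z\le0$ and $\phi(z)=e^{-z}$ for $z>0$, and proves
$$\phi(z+u)-\phi(z)\le\min(1,e^{-z})\,(e^{-u}-1)$$
for all $z$ and $u$, including steps that cross the break at $0$. One then applies (3), telescopes $\mathrm{E}_D[\phi(-\ln B_t)]$, and bounds its first and last values. This also gives (1). In our proof, the single line (2) replaces the choice of $\phi$, its one-step inequality and the telescoping.

The two arguments are related, since cyclic inequalities such as (2) characterize the subgradients of convex functions [Roc66]. But on the real line the cyclic inequality follows from order alone, so the convex function never has to be found or estimated. Indeed, the proof uses only that $g(B)=\max(1,B)$ is nondecreasing and at least $1$. It therefore gives (1), unchanged, for the weights $B/g(B)$ with any such $g$. The choice $g(B)=1+B$ gives the weights of **FilterBoost**.

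## 3 Slow Boosting

Watanabe suggested that a finer analysis might reduce the number of steps to $O((1/\gamma^2)\ln(1/\epsilon))$. The following example rules this out. Every advantage in it is exactly $\gamma$, so it applies to both the fixed and the adaptive choice of $\gamma_t$.

**Theorem 2.** Let $0<\gamma<1/2$, $q=1/2-\gamma$, and $c=1/\log(1/q)$. There is an execution with $\gamma_t=\mathrm{adv}_{D_t}(h_t)=\gamma$ for all $t$ such that, for any $0<\epsilon<1$, the inequality $W_t<\epsilon$ implies $t>(1/\epsilon)^c-1$.

**Remark.** We use the domain $[0,1]$. For a given $\epsilon$, only finitely many steps matter, and their hypotheses cut $[0,1]$ into finitely many intervals. Collapsing each interval to a point gives an example on a finite domain.

**Proof.** Let $D$ be uniform on $[0,1]$. Let $h_t$ err exactly on $[0,a_t]$, where $a_t$ is chosen so that $D_t([0,a_t])=q$. The density of $D_t$ is at most $1/W_{t-1}$, so $a_t\ge qW_{t-1}$.

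We show by induction on $j$ that $W_t\ge q^j$ for all $t\le2^{j+1}-2$. For $j=0$ this holds because $W_0=1$. Assume it for $j-1$. Then $a_s\ge q^j$ for all $s\le2^j-1$, so the first $2^j-1$ hypotheses all err on $[0,q^j]$. For $t\le2^{j+1}-2$, these make up at least half of $h_1,\dots,h_t$. Since all $\beta_s$ are equal, $B_t\ge1$ on $[0,q^j]$, and so $W_t\ge q^j$.

Take $j=\lfloor c\log(1/\epsilon)\rfloor$. Then $q^j\ge\epsilon$, so $W_t<\epsilon$ requires $t\ge2^{j+1}-1>(1/\epsilon)^c-1$. □

Since $c\to1$ as $\gamma\to0$, the exponent of $1/\epsilon$ in Theorem 1 cannot be replaced by a smaller constant valid for all $\gamma$. We have not determined the best exponent for each fixed $\gamma$.
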